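# A square root law for statistical queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the number of statistical queries needed to learn a concept class under a fixed distribution can depend on their tolerance. We prove that, for every class, dividing the tolerance by $\lambda$ divides the number of queries by $\lambda^2$, up to a factor logarithmic in the size of the class. On an exponential scale there is no other constraint: every dependence that obeys this law is realized by some family of classes.

Further, we use a minimax variance to locate the tolerance at which the number of queries becomes logarithmic, and we show that still smaller tolerances yield more bits per query. In particular, under a distribution without heavy points, a class $C$ that is learnable with $k$ queries of tolerance $\tau$ is learnable, with almost the same error, with $O(\mathrm{VCdim}(C))$ queries of tolerance polynomial in $\tau/k$. As an application, $m$-term DNF formulas are learnable under the uniform distribution with $O(m\log n)$ queries of tolerance $n^{-O(\log m)}$.

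*Keywords:* Query learning; Statistical queries; Tolerance; General dimension; Learning DNF formulas

## 1. Introduction

A learner in the statistical query model of Kearns [12] spends two resources, the number of its queries and their accuracy. Balcázar, Castro, Guijarro, Köbler and Lindner [3] showed that their general dimension estimates the number of queries separately for each tolerance $\tau$. It thus attaches to every concept class a whole curve, the query complexity as a function of $\tau$. For $m$-term DNF formulas they found that this curve stays at $n^{\Theta(\log m)}$ over a wide range of tolerances.

What can such a curve look like? It is monotone, but it is not clear that surplus accuracy is of much use. Packing several estimates into the digits of one answer suggests that dividing the tolerance by $\lambda$ saves a factor of about $\log\lambda$. Even this seems to require queries that do not depend on each other's answers.

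The known characterizations do not answer the question. Those of Blum et al. [5], Simon [13], Szörényi [15] and Feldman [8] treat the number of queries and the inverse tolerance together, up to polynomials. The later dimension of Feldman [9], extended by Chen and Rakhlin [6], keeps the tolerance fixed up to a constant factor. Like the general dimension, it takes the tolerance as a parameter and does not say how much is gained by lowering it. Lower bounds that scale with $\tau^2$ are known for nearly orthogonal functions [15,16]. We are not aware of any earlier upper bound with this scaling that holds for all classes.

In this paper we prove such a bound. If $C$ is learnable with $k$ queries of tolerance $\tau$, then for every $\sigma\le\tau/2$ it is learnable with
$$O\big((1+k\sigma^2/\tau^2)\log\|C\|\big)$$
queries of tolerance $\sigma$, and the error grows by at most $2\sigma$. So saving a factor $b$ in the number of queries costs a factor $\sqrt b$ in the tolerance. The general dimension removes the adaptivity of the given learner, and a Gaussian rounding argument then merges its queries. We also prove a converse. If both resources are measured by their exponents, the curves that obey this square root law are exactly the curves that occur.

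We then study the lower end of the curve. We introduce a critical tolerance $\tau^*$, defined as a minimax standard deviation. At tolerance $\lambda\tau^*$ at least $\lambda^2/2$ queries are needed, whereas at tolerance $\tau^*/36$ logarithmically many suffice. If the distribution has no heavy points, lowering the tolerance by a further factor $\lambda$ lets each query reveal $\Omega(\log\lambda)$ bits. Eventually the number of queries is linear in the Vapnik–Chervonenkis dimension, however large $k$ was.

As in [3], the distribution is known to the learner and running time is not restricted. We have not tried to optimize constants.

Section 2 fixes the notation. Section 3 proves the square root law and Section 4 its converse. Section 5 introduces the critical tolerance, Section 6 treats smaller tolerances, and Section 7 applies the results to DNF formulas.

## 2. A framework for statistical queries

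We follow the notation of [3]. Thus $\|V\|$ is the cardinality of $V$, $\log$ has base 2, and $B_n$ is the set of Boolean functions on $\{0,1\}^n$. We fix a distribution $D$ on $\{0,1\}^n$ and put $L_\infty(D)=\max_x D(x)$ and $d(f,h)=\Pr_D[f(x)\ne h(x)]$. The *$\varepsilon$-ball* around $h\in B_n$ consists of all $f$ with $d(f,h)\le\varepsilon$. The *capacity* $\mathrm{Cap}_\varepsilon(C)$ of a class $C\subseteq B_n$ is the least number of $\varepsilon$-balls that cover $C$.

A *statistical query* is a function $g\in B_{n+1}$. We write
$$p_g(f)=\Pr_D[g(x,f(x))=1],\qquad \Delta_g(f,h)=p_g(f)-p_g(h).$$
Note that $|\Delta_g(f,h)|\le d(f,h)$. An *answer of tolerance* $\tau>0$ for the target $f$ is any real number within $\tau$ of $p_g(f)$. The *candidates* are the functions in $C$ that are consistent with all answers received so far.

The *query complexity* $\mathrm{QC}_\varepsilon(C,\tau)$ is the least number of adaptive queries with which a deterministic learner can confine the candidates to an $\varepsilon$-ball, for every target in $C$ and every teacher. Equivalently, the learner must output a hypothesis within distance $\varepsilon$ of the target. In [3] this number is written $\mathrm{QC}_{\varepsilon,d}(C,STAT_{\tau,D})$.

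**Definition 1.** (See [3].) An *answering scheme* $T$ assigns a real number $T(g)$ to every query $g$. A query set $R$ *succeeds* against $T$ if the set
$$\{f\in C : |p_g(f)-T(g)|\le\tau \text{ for all } g\in R\}$$
lies in an $\varepsilon$-ball. The *general dimension* $\mathrm{Gdim}_\varepsilon(C,\tau)$ is the least $k$ such that against every scheme some set of at most $k$ queries succeeds.

A teacher can follow any scheme for as long as candidates remain. Hence $\mathrm{Gdim}_\varepsilon(C,\tau)\le \mathrm{QC}_\varepsilon(C,\tau)$, and every assumption of the form $\mathrm{Gdim}_\varepsilon(C,\tau)\le k$ below is satisfied if $C$ is learnable with $k$ queries.

We use three simple observations throughout.

(A) Say that $g$ *$\sigma$-separates* $f$ and $h$ if $|\Delta_g(f,h)|>2\sigma$. Once $g$ has been answered with tolerance $\sigma$, it $\sigma$-separates no two candidates.

(B) The query $g_h(x,b)=h(x)\oplus b$ satisfies $p_{g_h}(f)=d(f,h)$. Once it has been answered with tolerance $\sigma$, either no candidate lies in the $\varepsilon$-ball around $h$, or all candidates lie in the $(\varepsilon+2\sigma)$-ball around $h$. We call this *testing the ball* (cf. [3, Example 28]).

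(C) Call a nonempty set $V\subseteq C$ *$\varepsilon$-spread* if no $\varepsilon$-ball contains more than half of $V$. If $V$ is $\varepsilon$-spread and each answer of some scheme discards at most a fraction $\delta$ of $V$, then $\mathrm{Gdim}_\varepsilon(C,\tau)\ge 1/(2\delta)$.

We apply (C) to the *mean scheme* of $V$, which answers $g$ with the average of $p_g$ over $V$. The following computation is standard [5,15,16].

**Example 2.** Let $D$ be uniform and let $\mathrm{PAR}_\ell\subseteq B_n$ consist of the $2^\ell$ parities of the first $\ell\ge1$ variables. The queries $g_h$, $h\in\mathrm{PAR}_\ell$, show that $\mathrm{QC}_0(\mathrm{PAR}_\ell,1/5)\le 2^\ell$.

For a lower bound, write a query as $g(x,b)=g_0(x)+g_1(x)(-1)^b$, where $|g_1|\le1/2$. Then $p_g(f)=\mathrm E[g_0]+\mathrm E[g_1(-1)^f]$. The functions $(-1)^f$ are orthonormal, so by Bessel's inequality the variance of $p_g$ over $\mathrm{PAR}_\ell$ is at most $2^{-\ell}/4$. For $\varepsilon<1/4$ the class is $\varepsilon$-spread. Chebyshev's inequality and (C) give $\mathrm{Gdim}_\varepsilon(\mathrm{PAR}_\ell,\sigma)\ge 2\sigma^22^\ell$ for every $\sigma$.

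## 3. Trading queries for tolerance

In this section we show that the factor $\sigma^2$ of Example 2 can be achieved for every class. The main step is to replace many queries by a single random one. For a distribution $\nu$ on queries put
$$\rho_\nu(f,h)=\big(\mathrm E_{g\sim\nu}[\Delta_g(f,h)^2]\big)^{1/2}.$$

**Lemma 3.** *For every distribution $\nu$ on queries there is a random query $G$ such that for all $f,h\in B_n$,*
$$\Pr\big[\,|\Delta_G(f,h)|\ge\rho_\nu(f,h)/3\,\big]\ge 1/500 .$$

**Proof.** Let $Y=\{0,1\}^{n+1}$. We regard queries as vectors in $\mathbb R^Y$ and write $\tilde g=2g-1$. Let $\mathcal K$ be the compact convex set of positive semidefinite $Y\times Y$ matrices with unit diagonal. It contains $K_0=\mathrm E_{g\sim\nu}[\tilde g\tilde g^{\mathsf T}]$.

For $K\in\mathcal K$ let $Z$ be a centered Gaussian vector with covariance $K$, and let $\Phi(K)=\mathrm E[(\operatorname{sgn}Z)(\operatorname{sgn}Z)^{\mathsf T}]\in\mathcal K$. We use the classical identities
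$$\Phi(K)_{yy'}=\tfrac2\pi\arcsin K_{yy'},\qquad \mathrm E[Z_y\operatorname{sgn}Z_{y'}]=\sqrt{2/\pi}\,K_{yy'} .$$
By the first identity $\Phi$ is continuous. Hence Brouwer's fixed point theorem provides $K\in\mathcal K$ with
$$2K=K_0+\Phi(K). \tag{1}$$
Take $Z$ with this covariance and let $G(y)=1$ if and only if $Z_y>0$.

Fix $f,h$, and assume $\rho=\rho_\nu(f,h)>0$, as otherwise there is nothing to prove. Let $u\in\mathbb R^Y$ be the difference of the distributions of $(x,f(x))$ and $(x,h(x))$. Its entries sum to zero, so
$$\Delta_g(f,h)=\langle u,g\rangle=\langle u,\tilde g\rangle/2$$
for every query $g$. Put $a=(u^{\mathsf T}Ku)^{1/2}$. By (1),
$$2a^2=4\rho^2+\mathrm E[\langle u,\tilde G\rangle^2].$$
Thus $a\ge\sqrt2\rho$, and the variable $F=\langle u,\tilde G\rangle/a$ satisfies $\mathrm E[F^2]\le2$. The variable $W=\langle u,Z\rangle/a$ is standard normal. By the second identity, $\mathrm E[FW]=\sqrt{2/\pi}=\mathrm E|W|$.

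Let $q=\Pr[|F|>1/2]$. Hölder's inequality gives
$$\mathrm E|W|=\mathrm E[FW]\le\tfrac12\mathrm E|W|+\mathrm E[F^2]^{1/2}\,\mathrm E[W^4]^{1/4}q^{1/4}\le\tfrac12\mathrm E|W|+(12q)^{1/4}.$$
Hence $q\ge1/(48\pi^2)>1/500$. Finally, $|F|>1/2$ implies $|\Delta_G(f,h)|>a/4\ge\rho/3$. □

For queries with disjoint supports a random union has a similar effect; this is the random partition technique of Acharya et al. [1]. For $b$ overlapping queries the natural substitute is a randomly signed sum divided by $\sqrt b$. This sum has to be truncated, which costs a logarithmic factor. Feldman et al. [10] meet the same factor in mean estimation and remove it by Kashin's representation, using $2b$ queries. Rounding Gaussian vectors to signs is familiar from proofs of Grothendieck's inequality (see [2]). The additional ingredient here is the fixed point (1). It bounds the second moment of $F$, so that one query succeeds with constant probability.

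**Lemma 4.** *Let $R$ be a set of at most $k$ queries, where $k\ge1$. Let $\sigma\le\tau/2$ and $r=\lceil72k\sigma^2/\tau^2\rceil$. Then there is a random query that $\sigma$-separates $f$ and $h$ with probability at least $1/(500r)$ whenever $|\Delta_g(f,h)|>\tau$ for some $g\in R$.*

**Proof.** We may assume that $R$ is nonempty. If $\tau<6\sigma$, then $r\ge k$ and a uniformly chosen member of $R$ suffices.

Otherwise let $b=\lfloor\tau^2/(36\sigma^2)\rfloor\ge\tau^2/(72\sigma^2)$, and partition $R$ into at most $r$ blocks of size at most $b$. Choose a block uniformly and apply Lemma 3 to the uniform distribution $\nu$ on this block. With probability at least $1/r$ the block contains $g$, and then $\rho_\nu(f,h)>\tau/\sqrt b\ge6\sigma$. □

We cannot apply Lemma 4 directly to a learner, since its queries are not known in advance. The general dimension supplies a substitute. As in [3, Lemmas 7 and 26], we build an answering scheme from the current candidates. By a *median* of $p_g$ over $V$ we mean a number $m_g$ such that each of the inequalities $p_g\le m_g$ and $p_g\ge m_g$ holds on at least half of $V$.

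**Lemma 5.** *Let $\mathrm{Gdim}_\varepsilon(C,\tau)\le k$ and $\emptyset\ne V\subseteq C$. For each query $g$ let $m_g$ be a median of $p_g$ over $V$. Then there are a set $R$ of at most $k$ queries and an $\varepsilon$-ball $B$ such that every $f\in V-B$ satisfies $|p_g(f)-m_g|>\tau$ for some $g\in R$.*

**Proof.** Apply Definition 1 to the scheme $T(g)=m_g$. □

The square root law now follows.

**Theorem 6.** *Let $\mathrm{Gdim}_\varepsilon(C,\tau)\le k$, where $k\ge1$. Let $\sigma\le\tau/2$ and $r=\lceil72k\sigma^2/\tau^2\rceil$. Then*
$$\mathrm{QC}_{\varepsilon+2\sigma}(C,\sigma)\le\big\lceil4000\,r\ln\|C\|\big\rceil
\quad\text{and}\quad
\mathrm{QC}_{\varepsilon}(C,\sigma)\le\big\lceil1000\,r\ln\|C\|\big\rceil\log\|C\| .$$

**Proof.** For the first bound let $V$ be the current set of candidates. If some $\varepsilon$-ball contains more than half of $V$, the learner tests it. By (B), it either succeeds or halves $V$.

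Otherwise take $R$ and $B$ from Lemma 5. At least half of the functions $f\in V$ lie outside $B$. Each of them is more than $\tau$ away from the median of some $g\in R$, and so $|\Delta_g(f,h)|>\tau$ for at least half of the functions $h\in V$. Thus Lemma 4 applies to at least a quarter of the pairs in $V\times V$. By averaging, some query $\sigma$-separates at least a fraction $1/(2000r)$ of all pairs. The learner asks it. By (A), the new candidate set $V'$ satisfies
$$\|V'\|^2\le\big(1-1/(2000r)\big)\|V\|^2 .$$
Hence every query that does not lead to success multiplies $\|V\|$ by at most $e^{-1/(4000r)}$. This proves the first bound.

For the second bound the learner works in phases. At the start of a phase it takes $R$ and $B$ from Lemma 5 for the current set $V$. By Lemma 4 and a union bound over fewer than $\|C\|^2$ pairs, there are $\lceil1000\,r\ln\|C\|\rceil$ queries that together $\sigma$-separate every pair $f,h\in V$ for which $|\Delta_g(f,h)|>\tau$ for some $g\in R$. The learner asks all of them. Afterwards each $p_g$ with $g\in R$ varies by at most $\tau$ on the new candidate set $V'$.

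If $V'\subseteq B$, the learner has succeeded. Otherwise some $f\in V'$ is more than $\tau$ away from $m_g$ for some $g\in R$. Then all of $V'$ lies strictly on one side of $m_g$, so $\|V'\|\le\|V\|/2$. Hence there are at most $\log\|C\|$ phases. □

Measuring progress by separated pairs goes back at least to Dasgupta [7]. Steinhardt et al. [14] use a related halving argument to reduce the memory of a statistical query learner.

**Example 7.** Apply Theorem 6 to $\mathrm{PAR}_\ell$ with error $0$, $\tau=1/5$ and $k=2^\ell$. A ball of radius less than $1/4$ contains at most one parity. Together with Example 2 we obtain
$$2\sigma^22^\ell\le\mathrm{QC}_\varepsilon(\mathrm{PAR}_\ell,\sigma)\le O(\ell\,\sigma^22^\ell)$$
for $\varepsilon<1/4$ and $2^{-\ell/2}\le\sigma\le1/10$. Thus Theorem 6 is optimal, up to the logarithmic factor, over this whole range.

By [3, Proposition 25], the law carries over to learning by distances [4] when the pseudo-metric is induced by a distribution, at the cost of an additional $O(\tau)$ in the error. It fails for arbitrary metrics. Under the discrete metric, with $\varepsilon<1$, a query tests a single function whatever the tolerance.

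Fig. 1 lists Theorem 6 together with the bounds for smaller tolerances that we prove in Section 6.

| Result | Tolerance $\sigma$ | Error | Number of queries |
|---|---|---|---|
| Theorem 6 | $\sigma\le\tau/2$ | $\varepsilon+2\sigma$ | $O((1+k\sigma^2/\tau^2)\log\Vert C\Vert)$ |
| Theorem 6 | $\sigma\le\tau/2$ | $\varepsilon$ | $O((1+k\sigma^2/\tau^2)\log^2\Vert C\Vert)$ |
| Theorem 13 | $\sigma=\tau/(26\lambda\sqrt k)$, $\lambda\ge2$ | $\varepsilon+\tau$ | $O(\lceil\log\Vert C\Vert/\log\lambda\rceil)$ |
| Corollary 14 | $\sigma\le(\tau/(160\sqrt k))^{1+\eta}$ | $\varepsilon+\tau$ | $O(\mathrm{VCdim}(C)/\eta)$ |

Fig. 1. Upper bounds for a class with $\mathrm{Gdim}_\varepsilon(C,\tau)\le k$. The last two rows assume $L_\infty(D)\le\sigma^2$.

## 4. Tolerance profiles

In this section we show that the square root law is the only general constraint on the curve. To suppress logarithmic factors we measure both resources by their exponents.

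**Definition 8.** Fix $\varepsilon$. Let $C_1,C_2,\dots$ be concept classes, each with its own domain and distribution, such that $\log\|C_\ell\|\le2^{o(\ell)}$. A function $\varphi:(0,\infty)\to[0,\infty)$ is the *profile* of this family if for every $s>0$,
$$\mathrm{QC}_\varepsilon\big(C_\ell,2^{-s\ell}\big)=2^{\varphi(s)\ell+o(\ell)} .$$

For instance, by Example 7 the parities have the profile $\max(0,1-2s)$ for $\varepsilon<1/4$.

**Theorem 9.** *Fix $0\le\varepsilon<1/2$. A function $\varphi:(0,\infty)\to[0,\infty)$ is the profile of some family if and only if*
$$\varphi(t)\le\max\big(0,\ \varphi(s)-2(t-s)\big)\quad\text{for all } s<t. \tag{2}$$
*Moreover, every such function is realized under the uniform distribution.*

**Proof.** Necessity follows from the second bound of Theorem 6 with $\tau=2^{-s\ell}$ and $\sigma=2^{-t\ell}$.

Conversely, let $\varphi$ satisfy (2). The target will be a long parity on most of the domain. The rest of the domain holds hints about this parity, and each hint becomes visible at a prescribed tolerance and can be read at a prescribed cost.

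Since $\varphi$ is nonincreasing, it has countably many discontinuities. Let $s_1,s_2,\dots$ be distinct points that are dense in $(0,\infty)$ and include all discontinuities. Let $r_\ell$ be the largest $r\le\ell$ such that
$$\varphi(s_i)\le\ell,\qquad s_i\ge\ell^{-1/2},\qquad |s_i-s_j|\ge\ell^{-1/2}$$
for all $i\le r$ and all $j\le r$ different from $i$. Then $r_\ell\to\infty$. For $i\le r_\ell$ put
$$M=2\ell^2,\qquad b_i=\lceil\varphi(s_i)\ell\rceil+1\le M,\qquad w_i=2^{3-\lfloor s_i\ell\rfloor}.$$

Assignments have the form $(z,x)$, where $x\in\{0,1\}^M$ and $z$ is a sufficiently long address. We partition the domain into *regions* according to the address, and give each region a *window*, which is a subset of $\{1,\dots,M\}$.

- For all $i\le r_\ell$ and $j\le M$ there is a region $(i,j)$ of probability $w_i$. Its window has size $b_i$ and contains $j$.
- These regions have total probability at most $16\ell M2^{-\sqrt\ell}=o(1)$, so they can be placed disjointly for large $\ell$. The remaining addresses form the *main region*, whose window is $\{1,\dots,M\}$.

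Let $I(z)$ be the window belonging to the address $z$. The class $C_\ell$ consists of the functions
$$f_c(z,x)=\bigoplus_{j\in I(z)}c_jx_j,\qquad c\in\{0,1\}^M .$$
Fix $s>0$ and let $\sigma=2^{-s\ell}$.

**Claim 1.** $\mathrm{QC}_\varepsilon(C_\ell,\sigma)\le2^{\varphi(s)\ell+o(\ell)}$.

**Proof of Claim 1.** Fix $i$ with $s_i\le s$ and let $\ell$ be large. For each region $(i,j)$ and each of the $2^{b_i}$ parities on its window, ask for the probability that the assignment lies in the region and the label equals that parity. This probability is $w_i$ for the correct parity and $w_i/2$ for the others. Since $w_i\ge8\sigma$, these $M2^{b_i}=2^{\varphi(s_i)\ell+o(\ell)}$ queries determine $c$. Either $s$ is one of the $s_i$, or $\varphi$ is continuous at $s$. In both cases $\inf\{\varphi(s_i):s_i\le s\}=\varphi(s)$. □

**Claim 2.** $\mathrm{Gdim}_\varepsilon(C_\ell,\sigma)\ge2^{\varphi(s)\ell-o(\ell)}$.

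**Proof of Claim 2.** On the main region the functions $(-1)^{f_c}$ are orthonormal. By Bessel's inequality, an $\varepsilon$-ball contains at most $(1-2\varepsilon-o(1))^{-2}$ members of $C_\ell$. So $C_\ell$ is $\varepsilon$-spread for large $\ell$. This settles the case $\varphi(s)=0$, and we assume $\varphi(s)>0$.

Consider the mean scheme of $C_\ell$ and a query $g$. The number $p_g(f_c)$ is a sum of contributions from the $J=r_\ell M+1=\ell^{O(1)}$ regions. If the answer discards $f_c$, then some contribution deviates from its mean by more than $\sigma/J$.

The contribution of a region with probability $w$ and window size $b$ lies in $[0,w]$. As in Example 2, its variance over a uniform $c$ is at most $w^22^{-b}$. So it never deviates that much if $w\le\sigma/J$, and in any case it does so for at most a fraction $J^2w^22^{-b}/\sigma^2$ of all $c$.

For the main region this fraction is $2^{-\omega(\ell)}$. A region $(i,j)$ matters only if $s_i\le s+O((\log\ell)/\ell)$, and its fraction is at most
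$$256J^2\cdot2^{-(\varphi(s_i)-2(s-s_i))\ell}.$$
If $s_i\le s$, then (2) and $\varphi(s)>0$ give $\varphi(s_i)-2(s-s_i)\ge\varphi(s)$.

Now suppose that $s<s_i\le s+O((\log\ell)/\ell)$. If $s$ is one of the enumerated points, this is impossible for large $\ell$ because of their spacing. Otherwise $\varphi$ is continuous at $s$, and $\varphi(s_i)\ge\varphi(s)-o(1)$.

Summing over the regions, each answer discards at most a fraction $2^{-\varphi(s)\ell+o(\ell)}$ of $C_\ell$. The claim follows from (C). □

The two claims show that $\varphi$ is the profile of the family. □

Thus a profile can drop arbitrarily steeply, and can even jump. As long as it is positive, it never falls more slowly than the profile of the parities.

## 5. The critical tolerance

By Theorem 6, the tolerance $\tau/(2\sqrt k)$ already allows learning with $O(\log\|C\|)$ queries. We now describe the point at which this happens without referring to a given learner.

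**Definition 10.** The *critical tolerance* of $C$ is
$$\tau^*_\varepsilon(C)=\min_V\ \max_{g\in B_{n+1}}\ \big(\mathrm{Var}_{f\in V}[p_g(f)]\big)^{1/2},$$
where $V$ ranges over the $\varepsilon$-spread subsets of $C$ and $f$ is uniform on $V$. If there is no such subset, then $\tau^*_\varepsilon(C)=\infty$.

A small variance yields a lower bound, as in Example 2. A large variance does not by itself yield a good query, since it may be caused by a few outliers. The next lemma overcomes this by using the variance of all spread subsets at once. Put $\beta=1/16000$.

**Lemma 11.** *Let $0<\gamma\le\tau^*_\varepsilon(C)/18$. For every nonempty $V\subseteq C$ there are a query $g$ and sets $V_0,V_1\subseteq V$ with the following properties.*

1. *Every subset of $V$ on which $p_g$ varies by at most $\gamma$ is contained in $V_0$ or in $V_1$.*
2. *Each $V_i$ has size at most $(1-\beta)\|V\|$ or lies in an $(\varepsilon+\gamma)$-ball.*

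**Proof.** If the $\varepsilon$-ball around some $h$ contains more than a quarter of $V$, take $g=g_h$ and
$$V_0=\{f\in V:d(f,h)\le\varepsilon+\gamma\},\qquad V_1=\{f\in V:d(f,h)>\varepsilon\}.$$
From now on assume that there is no such ball.

We first show that for some distribution $\nu$ on queries, at least one eighth of the pairs in $V\times V$ satisfy $\rho_\nu(f,h)>6\gamma$. Suppose not. Consider the finite zero-sum game in which the maximizer chooses a query $g$ and the minimizer chooses a set $S\subseteq V\times V$ of density at least $7/8$. The payoff is
$$\|V\|^{-2}\sum_{(f,h)\in S}\Delta_g(f,h)^2 .$$
By our assumption, against each mixed strategy $\nu$ the minimizer can keep the payoff at most $36\gamma^2$. Take an optimal mixed strategy of the minimizer, and let $w(f,h)$ be the probability that $(f,h)\in S$. The average of $w$ is at least $7/8$. By the minimax theorem, for every $g$,
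$$\mathrm E_{f\in V}[a_g(f)]\le36\gamma^2,\qquad\text{where } a_g(f)=\mathrm E_{h\in V}\big[w(f,h)\Delta_g(f,h)^2\big].$$

Let $V^*=\{f\in V:\mathrm E_{h\in V}[w(f,h)]\ge3/4\}$. By Markov's inequality $\|V^*\|\ge\|V\|/2$, so $V^*$ is $\varepsilon$-spread. For $f,f'\in V^*$ the average of $\min(w(f,h),w(f',h))$ over $h\in V$ is at least $1/2$. We multiply the inequality
$$\Delta_g(f,f')^2\le2\Delta_g(f,h)^2+2\Delta_g(f',h)^2$$
by this minimum and average over $h$. This gives $\frac12\Delta_g(f,f')^2\le2a_g(f)+2a_g(f')$. Consequently, for every $g$,
$$\mathrm{Var}_{f\in V^*}[p_g(f)]=\tfrac12\mathrm E_{f,f'\in V^*}\big[\Delta_g(f,f')^2\big]\le4\,\mathrm E_{f\in V^*}[a_g(f)]\le288\gamma^2<(18\gamma)^2 .$$
This contradicts the definition of $\tau^*_\varepsilon(C)$, so the required $\nu$ exists.

By Lemma 3 and averaging, some query $g$ satisfies $|\Delta_g(f,h)|>2\gamma$ for at least a fraction $1/4000$ of the pairs in $V\times V$. Let $m_g$ be a median of $p_g$ over $V$. Each such pair has a member that is more than $\gamma$ away from $m_g$. Hence at least a fraction $\beta$ of $V$ is that far away on one side, say above $m_g+\gamma$. Take
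$$V_0=\{f\in V:p_g(f)\le m_g+\gamma\},\qquad V_1=\{f\in V:p_g(f)>m_g\}.$$
These sets have both properties. □

**Theorem 12.** *For every class $C$ and every $\sigma>0$,*
$$\mathrm{Gdim}_\varepsilon(C,\sigma)\ge\tfrac12\big(\sigma/\tau^*_\varepsilon(C)\big)^2 .$$
*On the other hand, if $\sigma\le\tau^*_\varepsilon(C)/36$, then*
$$\mathrm{QC}_{\varepsilon+2\sigma}(C,\sigma)\le\big\lceil16000\ln\|C\|\big\rceil .$$

**Proof.** For the lower bound we may assume that $\tau^*_\varepsilon(C)$ is finite. Let $V$ attain the minimum in Definition 10. By Chebyshev's inequality, each answer of the mean scheme of $V$ discards at most a fraction $(\tau^*_\varepsilon(C)/\sigma)^2$ of $V$. Now use (C).

For the upper bound, the learner repeatedly asks the query that Lemma 11 provides for $\gamma=2\sigma$ and the current candidate set. By (A), the new candidates lie in $V_0$ or in $V_1$. So each query either leads to success or discards at least a fraction $\beta$ of the candidates. □

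The proof shows that $\tau^*_\varepsilon(C)$ is, up to a constant factor, the largest tolerance at which every candidate set admits a query that either succeeds or discards a constant fraction. In this sense the variance argument of [5,15,16] detects the only obstacle to binary search with statistical queries.

## 6. Learning below the critical tolerance

A teacher can round every answer of tolerance $\sigma\le1/2$ to one of at most $1/\sigma$ values. This gives the counting bound of Ben-David et al. [4],
$$\mathrm{QC}_\varepsilon(C,\sigma)\ge\frac{\log\mathrm{Cap}_\varepsilon(C)}{\log(1/\sigma)} . \tag{3}$$
As pointed out in [3], the query complexity can be exponentially larger than this. We now prove upper bounds of the same form for tolerances well below the critical one.

**Theorem 13.** *Let $0<\gamma\le\tau^*_\varepsilon(C)/18$, $\lambda\ge2$ and $\sigma=\gamma/\lambda$. If $L_\infty(D)\le\sigma^2$, then*
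$$\mathrm{QC}_{\varepsilon+2\gamma}(C,\sigma)=O\big(\lceil\log\|C\|/\log\lambda\rceil\big),$$
*with an absolute implied constant.*

**Proof.** By Theorem 12 we may assume that $\lambda$ exceeds a large absolute constant. Let $V$ be a candidate set that lies in no $(\varepsilon+2\gamma)$-ball. We show that two queries either lead to success or shrink $V$ by a factor $\lambda^{\Omega(1)}$.

Let $t=\lfloor(\log\lambda)/4\rfloor$. Build a binary tree with root $V$ by applying Lemma 11 to every node that has depth less than $t$ and lies in no $(\varepsilon+\gamma)$-ball. Let $R$ be the set of queries used, so that $1\le\|R\|\le\lambda^{1/4}$. For $f\in V$ put
$$N(f)=\{h\in V:|\Delta_g(f,h)|\le\gamma/2\text{ for all }g\in R\}.$$
By the first property in Lemma 11, $N(f)$ is contained in a leaf. By the second, it has size at most $(1-\beta)^t\|V\|$ or lies in an $(\varepsilon+\gamma)$-ball.

Next we replace the whole tree by one query. Choose numbers $c_g$, $g\in R$, independently and uniformly from $[0,1]$, and let
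$$\psi=\|R\|^{-1}\sum_{g\in R}c_g\,g .$$
Then set $G(y)=1$ with probability $\psi(y)$, independently for each $y\in\{0,1\}^{n+1}$.

Fix $f\in V$ and $h\in V-N(f)$. Define $u$ as in the proof of Lemma 3, and let $\xi=\gamma/\sqrt\lambda\ge2\sigma$. Some $g\in R$ has $|\langle u,g\rangle|>\gamma/2$. Given all coefficients except $c_g$, the value $\langle u,\psi\rangle$ is uniform on an interval of length at least $\gamma/(2\|R\|)$. Hence
$$\Pr\big[|\langle u,\psi\rangle|\le2\xi\big]\le8\xi\|R\|/\gamma\le8\lambda^{-1/4}.$$
Given $\psi$, the rounding error $\langle u,G-\psi\rangle$ has mean zero and variance at most $\frac14\sum_yu_y^2\le L_\infty(D)\le\sigma^2$. So its absolute value exceeds $\xi$ with probability at most $1/\lambda$. Altogether, $G$ fails to $\sigma$-separate $f$ and $h$ with probability at most $9\lambda^{-1/4}$.

The learner asks a query $G$ that fails on at most $9\lambda^{-1/4}\|V\|^2$ of these pairs. Let $V'$ be the new candidate set, and choose $f\in V'$ to minimize $\mu=\|V'-N(f)\|$. By (A),
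$$\mu^2\le\mu\|V'\|\le9\lambda^{-1/4}\|V\|^2 .$$
If $N(f)$ lies in an $(\varepsilon+\gamma)$-ball, the learner tests this ball. It then succeeds with error $\varepsilon+\gamma+2\sigma\le\varepsilon+2\gamma$, or it discards all of $N(f)$. If $N(f)$ lies in no such ball, then $\|N(f)\|\le(1-\beta)^t\|V\|$. So unless the learner succeeds, the number of remaining candidates is at most
$$\big(3\lambda^{-1/8}+(1-\beta)^t\big)\|V\|\le\lambda^{-\beta/8}\|V\|,$$
where the inequality holds because $\lambda$ is large. □

By passing to a cover we can replace the cardinality of $C$ by its capacity. We use Haussler's theorem [11] that a class of Vapnik–Chervonenkis dimension $v$ satisfies $\mathrm{Cap}_\sigma(C)\le e(v+1)(2e/\sigma)^v$ for $0<\sigma\le1$ and every distribution.

**Corollary 14.** *Let $\mathrm{Gdim}_\varepsilon(C,\tau)\le k$, where $k\ge1$ and $\tau\le1$, and let $0<\eta\le1$. If*
$$\sqrt{L_\infty(D)}\le\sigma\le\big(\tau/(160\sqrt k)\big)^{1+\eta},$$
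*then*
$$\mathrm{QC}_{\varepsilon+\tau}(C,\sigma)=O\left(\left\lceil\frac{\log\mathrm{Cap}_\sigma(C)}{\eta\log(1/\sigma)}\right\rceil\right)=O\big(\mathrm{VCdim}(C)/\eta\big).$$

**Proof.** Take a smallest cover of $C$ by $\sigma$-balls, and let $C'$ contain one member of $C$ from each ball. Every target $f\in C$ is within $2\sigma$ of some $f'\in C'$. So answers of tolerance $\sigma$ for $f$ are answers of tolerance $3\sigma$ for $f'$.

Let $\gamma=\tau/(26\sqrt k)$. By Definition 10 and Theorem 12,
$$\tau^*_\varepsilon(C')\ge\tau^*_\varepsilon(C)\ge\tau/\sqrt{2k}\ge18\gamma .$$
Moreover $\gamma\ge6\sigma^{1/(1+\eta)}$, so $\lambda=\gamma/(3\sigma)\ge2\sigma^{-\eta/2}$. Run the learner of Theorem 13 for $C'$ with this $\lambda$. Its hypothesis is within $\varepsilon+2\gamma+2\sigma\le\varepsilon+\tau$ of $f$. This proves the first bound, and Haussler's theorem gives the second. □

For fixed $\eta$, this matches the counting bound (3) up to a constant factor whenever $\mathrm{Cap}_\sigma(C)$ is polynomial in $\mathrm{Cap}_{\varepsilon+\tau}(C)$. That is the case, for example, if distinct members of $C$ are more than $2(\varepsilon+\tau)$ apart.

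**Example 15.** Fix $0<\eta<1/2$, let $\ell$ be large and let $n\ge2\ell$. By Example 2, learning $\mathrm{PAR}_\ell$ with tolerance $2^{-(1/2-\eta)\ell}$ takes at least $2^{2\eta\ell}$ queries. By Theorem 13 with $\gamma=2^{-\ell/2}/130$, it takes only $O(1/\eta)$ queries with tolerance $2^{-(1/2+\eta)\ell}$.

Some assumption on $L_\infty(D)$ is needed in Corollary 14. Under the uniform distribution, the singleton functions in $B_n$ are learnable with $2^n$ queries of tolerance $2^{-n-2}$, and their Vapnik–Chervonenkis dimension is 1. But each $p_g$ takes at most three values on them. So for any error below $2^{-n}$ they require $n/\log3$ queries, however small the tolerance.

## 7. Learning DNF formulas with few statistical queries

Let $m\text{-DNF}_n$ be the class of $m$-term DNF formulas over $n$ variables, and let $D$ be uniform. By [3, Theorem 36] there is a constant $c_0$, which we may take in $(0,1]$, such that for $0<\varepsilon<1/2$,
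$$\mathrm{QC}_\varepsilon\big(m\text{-DNF}_n,\ c_0\varepsilon^2/m\big)\le n^{O(\log(m/\varepsilon))}. \tag{4}$$
For constant error and $m\le2^{\sqrt n}$, the query complexity remains $n^{\Theta(\log m)}$ down to the tolerance $n^{-(\log m)/6}$ [3, Corollary 38]. Our results show that it collapses once the constant $1/6$ is replaced by a sufficiently large one.

**Corollary 16.** *For every fixed $0<\varepsilon<1/2$ there is a constant $c$ such that for all sufficiently large $n$, all $2\le m\le2^{\sqrt n}$ and all $\sigma\le n^{-c\log m}$,*
$$\mathrm{QC}_\varepsilon(m\text{-DNF}_n,\sigma)=O(m\log n).$$

**Proof.** Apply (4) with error $\varepsilon/2$. This gives a tolerance $\tau=c_0\varepsilon^2/(4m)\le\varepsilon/2$ and a query bound $k=n^{O(\log m)}$. Let $\sigma_0=\tau^2/(160^2k)$. For a suitable $c$ and large $n$ we have
$$2^{-n/2}\le n^{-c\log m}\le\sigma_0\le1/m .$$

Deleting all terms with more than $w=\lceil\log(m/\sigma_0)\rceil$ literals changes an $m$-term DNF on at most a fraction $\sigma_0$ of the assignments. Hence
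$$\log\mathrm{Cap}_{\sigma_0}(m\text{-DNF}_n)=O(mw\log n)=O\big(m\log n\,\log(1/\sigma_0)\big).$$
Corollary 14 with $\eta=1$ gives the bound for the tolerance $\sigma_0$, and therefore for every smaller tolerance. □
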